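# Minimax estimation of analytic and Gevrey densities by a growing number of smoothed empirical transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation-kernel density estimator of Ruppert and Cline, with uniform target, is studied when the number $t$ of steps grows with the sample size $n$. The density is assumed smooth and bounded away from zero on an open interval, and is estimated on a compact subinterval. We obtain a nonasymptotic linear expansion of the estimator and its derivatives, with errors that are explicit in $t$. For positive definite kernels and suitable bandwidths it holds for $t$ as large as a small power of $n$.

We then construct a sequence of nonnegative, compactly supported kernels, one for each step, whose variance constant stays bounded as $t\to\infty$. With these kernels, $\lceil\log n\rceil$ steps give the minimax mean squared error rate $(\log n)^\sigma/n$ on Gevrey classes of order $\sigma\ge1$, and in particular $(\log n)/n$ on analytic classes. One suitable kernel used at every step gives these rates up to a power of $\log\log n$. With the kernel sequence, a data-based choice of the bandwidth and of $t$ is rate-optimal in the uniform norm over all Hölder and Gevrey orders, provided the size constant of the classes is known.

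*Key words and phrases.* Adaptive estimation, analytic densities, bias reduction, minimax rates, transformation to uniformity, twicing.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$. Given a smooth estimate $\hat F$ of their cdf, one may apply a kernel estimator to the nearly uniform variables $\hat F(X_i)$ and change variables back. With a nonnegative kernel $K$ and bandwidth $h$, the result is

$$
\frac{\hat F'(x)}{nh}\sum_{i=1}^nK\Big\{\frac{\hat F(x)-\hat F(X_i)}h\Big\}.
$$

Its integral can serve as the next $\hat F$. Starting from an ordinary kernel estimate and taking $t$ steps in all gives the transformation-kernel density estimator (TKDE) of Ruppert and Cline (1994). Their main theorem gives squared error $O_P(n^{-4t/(4t+1)})$ at a point near which $f$ is positive and has $2t$ bounded derivatives.

The closest later work is that of Hössjer and Ruppert (1995). They found the leading bias and stochastic terms, the latter involving an equivalent kernel of order $2t$. In both papers $t$ is fixed, so the rate falls short of $n^{-1}$ by a power of $n$ however smooth $f$ may be. The multiplicative correction of Jones, Linton and Nielsen (1995) and the variable bandwidth estimators studied by Giné and Sang (2010) are also of fixed order.

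For analytic densities the benchmark is $(\log n)/n$, which is attained by estimators with signed kernels of infinite order; see Hasminskii and Ibragimov (1990) and Belitser (1998). We show that the TKDE can attain it too, although it smooths only with probability densities. To our knowledge these are the first rates for the TKDE with $t\to\infty$.

There are two obstacles. First, the iteration is nonlinear and reuses the sample, and its errors must be controlled over an unbounded number of steps. Theorem 2.1 does this.

Second, the linear part of the iteration is a form of repeated twicing [Stuetzle and Mittal (1979)], or $L_2$ boosting [Bühlmann and Yu (2003), Park, Lee and Ha (2009)]. For regression smoothers, Cornillon, Hengartner and Matzner-Løber (2008) showed that the stability of such iterations is tied to positive definiteness of the kernel. Even with that property, a fixed compactly supported kernel makes the variance constant diverge. Theorem 2.2 removes the divergence by changing the kernel slightly from step to step, so that the high-frequency contributions cancel.

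Theorems 2.3 and 2.4 give the resulting minimax and adaptive rates. Section 3 contains examples, Section 4 comments and Section 5 the proofs.

## 2. Asymptotics

Fix an integer $l\ge0$, the order of the derivative to be estimated. Fix also a bounded open interval $I$, a nondegenerate compact interval $J\subset I$, and constants $L>\max(1,|I|)$ and $B\ge1$. Our setting is as follows.

**(A1)** $X_1,\dots,X_n$, $n\ge3$, are iid with density $f$, and $1/L\le f\le L$ on $I$.

**(A2)** Each $K_j$, $j\ge1$, is an even probability density with $l+2$ continuous derivatives that vanishes outside $[-R_j,R_j]$, and

$$
R_1+\dots+R_j\le Bj,\qquad |K_j^{(m)}(u)|\le B(1+|u|)^{-4}\quad(0\le m\le l+2).
$$

**(A3)** For $0<h\le1$, the estimators are defined by $\hat f_0\equiv1$ and

$$
\hat f_j(x)=\frac{\hat f_{j-1}(x)}{nh}\sum_{i=1}^nK_j\Big(\frac1h\int_{X_i}^x\hat f_{j-1}\Big).
$$

The estimator of Ruppert and Cline, with uniform target and bandwidths $c_jh$, is the case $K_j(u)=K(u/c_j)/c_j$.

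Smoothness is required only on $I$. For $\beta>0$, $0<r\le1$ and $k=\lceil\beta\rceil-1$, the Hölder class $\mathcal F(\beta,r)$ consists of the densities in (A1) such that, on $I$,

$$
|f^{(m)}|\le L\,m!\,r^{-m}\quad(m\le k),\qquad
|f^{(k)}(x)-f^{(k)}(y)|\le L(k+1)!\,r^{-\beta}|x-y|^{\beta-k}.\tag{2.1}
$$

For $\sigma\ge1$, the Gevrey class $\mathcal G(\sigma,r)$ consists of those with $|f^{(m)}|\le L(m!)^\sigma r^{-m}$ on $I$ for all $m$. The analytic case is $\sigma=1$. For positive integers $N$,

$$
\mathcal F(\beta,r)\subset\mathcal F(N,r)\ \text{ if }N\le\beta,\qquad
\mathcal G(\sigma,r)\subset\mathcal F(N,rN^{1-\sigma}).\tag{2.2}
$$

Let $\varphi_j$ be the characteristic function of $K_j$. With empty products equal to 1, put

$$
\lambda=\lambda_t=\max_{1\le i\le j\le t}\ \sup_\omega\prod_{k=i+1}^j|1-\varphi_k(\omega)|,
$$

$$
v_t^2(a)=\frac{a^{2l+2}}{2\pi}\int\omega^{2l}\Big[1-\{1-\varphi_1(a\omega)\}\prod_{j=2}^t\{1-\varphi_j(\omega)\}\Big]^2d\omega .
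$$

The first quantity measures stability, and equals 1 when all $\varphi_j\ge0$. The second is the variance constant of the equivalent kernel, which for fixed $t$ goes back to Hössjer and Ruppert (1995).

Below, $c$, $C$ and $C_0$ are positive constants that depend only on $l,I,J,L,B$. In particular, they do not depend on $t$, $\beta$ or $r$. The values of $c$ and $C$ may change from line to line.

**THEOREM 2.1.** *Assume (A1)–(A3), and let $f\in\mathcal F(\beta,r)$ with $l<\beta\le2t$. For a sufficiently large $C_0$, set*

$$
p=\lceil\beta/2\rceil,\qquad\theta=th/r,\qquad\Gamma=\lambda t^3,\qquad\Delta=C_0^p(ph/r)^\beta,
$$

$$
\eta=\lambda^2\theta^{\beta\wedge1}+\Gamma^3\{\Delta+(\log n)^4(nh)^{-1/2}\}.
$$

*There are $c$ and $C$ such that the following holds whenever $\eta\le c$. There are nonrandom functions $W_x$, $x\in J$, satisfying*

$$
|W_x|\le C\Gamma,\qquad
\left|\frac{\{h^{-1}\operatorname{Var}W_x(X_1)\}^{1/2}}{v_t(f(x))}-1\right|\le C\eta,\tag{2.3}
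$$

*such that, with probability at least $1-C\exp\{-(\log n)^3\}$,*

$$
\sup_{x\in J}\Big|h^l\{\hat f_t^{(l)}(x)-f^{(l)}(x)\}-\frac1{nh}\sum_{i=1}^n\{W_x(X_i)-\mathbb EW_x(X_i)\}\Big|
\le C\Big\{\Gamma\Delta+\frac{\Gamma^3(\log n)^4}{nh}\Big\}.\tag{2.4}
$$

**COROLLARY 2.1.** *In Theorem 2.1, let $t,h,\beta,r$ depend on $n$ in such a way that $\eta\to0$ and $(nh)^{1/2}\Gamma\Delta\to0$. Then, for $x\in J$,*

$$
(nh^{2l+1})^{1/2}\{\hat f_t^{(l)}(x)-f^{(l)}(x)\}/v_t(f(x))\to_DN(0,1).
$$

For analytic $f$ we may take $\beta=2t$. The bias bound $\Delta$ is then exponentially small in $t$ when $h$ is a small multiple of $1/t$. To obtain the optimal rate from this, we need $v_t$ to stay bounded.

**THEOREM 2.2.** *For each $l$ there are a constant $B$ and an infinite sequence $K_1,K_2,\dots$ satisfying (A2) such that $\sup_t\lambda_t\le B$ and, for every $L$,*

$$
\sup_{t\ge1}\ \sup_{1/L\le a\le L}v_t(a)<\infty .
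$$

The sequence does not depend on $n$, $t$ or the smoothness class. For a class $\mathcal C$, write

$$
\mathcal R_n(\mathcal C)=\sup_{f\in\mathcal C}\ \sup_{x\in J}\mathbb E\{\hat f_t^{(l)}(x)-f^{(l)}(x)\}^2 .
$$

**THEOREM 2.3.** *Assume (A1)–(A3). The implied constants below may depend on the class and on all fixed tuning constants.*

(i) *If $\beta>l$, $t\ge\beta/2$ is fixed and $h=n^{-1/(2\beta+1)}$, then*

$$
\mathcal R_n(\mathcal F(\beta,r))=O\big(n^{-2(\beta-l)/(2\beta+1)}\big).
$$

(ii) *Use the kernels of Theorem 2.2, with $t=\lceil\log n\rceil$ and $h=\kappa(\log n)^{-\sigma}$. If the constant $\kappa>0$ is small enough, depending on the class, then*

$$
\mathcal R_n(\mathcal G(\sigma,r))=O\big((\log n)^{\sigma(2l+1)}/n\big).
$$

(iii) *Suppose instead that all $K_j$ equal one kernel whose characteristic function satisfies $0\le\varphi(\omega)\le B\exp(-|\omega|^\alpha)$, where $0<\alpha<1$. Then (ii) holds with the additional factor $(\log\log n)^{(2l+1)/\alpha}$.*

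*No estimator has maximal risk of smaller order than the bounds in (i) and (ii).*

REMARK 2.1. With $\beta=2t$, part (i) turns the pointwise $O_P$ rate of Ruppert and Cline for the final iterate into a bound on the maximal risk. It requires $l+2$ derivatives of the kernel rather than $2t+2$. The main gain is part (ii). The lower bounds are of a standard kind [see Stone (1980)], and a short proof for our classes is included.

Finally, let $l=0$ and use the kernels of Theorem 2.2. Let $\mathcal H$ be the set of numbers $2^{-i}$ in $[(\log n)^{10}/n,\,1/\log n]$. For $h\in\mathcal H$ define

$$
t(h)=\Big\lceil\min\Big\{\log n,\Big(\frac{\log n}{\log(1/h)}\Big)^2\Big\}\Big\rceil,\qquad
\delta(h)=\Big\{\frac{\log(1/h)}{nh}\Big\}^{1/2},
$$

and let $\tilde f_h$ be the TKDE with bandwidth $h$ and $t(h)$ steps. Following Lepskii (1991), let $\hat h$ be the largest $h\in\mathcal H$ such that

$$
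\sup_J|\tilde f_h-\tilde f_{h'}|\le2C_*\delta(h')\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h .
$$

**THEOREM 2.4.** *Let $C_*$ be sufficiently large, depending only on $I,J,L$. For each class $\mathcal C=\mathcal F(\beta,r)$ or $\mathcal G(\sigma,r)$ there is a constant $C'$ such that*

$$
\sup_{f\in\mathcal C}\Pr\Big\{\sup_J|\tilde f_{\hat h}-f|>C'\delta_n\Big\}\to0 .
$$

*Here $\delta_n=(\log n/n)^{\beta/(2\beta+1)}$ in the first case and $\delta_n=\{(\log n)^\sigma(\log\log n)/n\}^{1/2}$ in the second. No estimator has this property with $o(\delta_n)$ in place of $\delta_n$, even if the class is known.*

## 3. Examples

The triweight kernel satisfies (A2) with $l=0$, but its characteristic function has a negative minimum, say $-b$. If it is used at every step, then $\lambda_t=(1+b)^{t-1}$ and $v_t^{1/t}\to1+b$. For fixed $\beta$ and $h=n^{-1/(2\beta+1)}$, Theorem 2.1 applies for $t$ up to a small multiple of $\log n$. It shows that the standard deviation of the linear term grows geometrically over this range.

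If instead $K$ is the convolution of a smooth, even, compactly supported density with itself, then $\lambda_t=1$. With the same $\beta$ and $h$, we have $\eta\to0$ for $\beta/2\le t\le n^\gamma$ whenever $\gamma<\min(1,\beta/9)/(2\beta+1)$.

For each $\alpha<1$ there are even, compactly supported densities with characteristic function $O(\exp(-|\omega|^\alpha))$ [Ingham (1934)]. Their self-convolutions satisfy the assumption of Theorem 2.3(iii).

No constant sequence has the property in Theorem 2.2. The characteristic function of a compactly supported kernel is entire, and hence nonzero almost everywhere. So $(1-\varphi)^t$ tends to 0 or $\infty$ almost everywhere, and $v_t\to\infty$ by Fatou's lemma.

The normal density and the normal mixture simulated by Ruppert and Cline are positive and entire. By Cauchy's estimates they belong to $\mathcal G(1,1)$ for any $I$ and sufficiently large $L$. Theorem 2.3(ii) gives mean squared error $O(n^{-1}\log n)$ for both.

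## 4. Further comments

The estimates in (A3) are nonnegative, but can lose mass at the ends of $[0,1]$ on the transformed scale. Folding the kernel back into $[0,1]$ by repeated reflection, at each step $j\ge2$, makes every iterate integrate to 1. All our results hold for this version. On the event used in Section 5, step $j$ is evaluated only at transformed points in $[R_jh,1-R_jh]$, where folding has no effect. Off that event we use only (5.10), which also holds for folded kernels.

The assumption that $f$ is bounded below is used throughout the proofs, and nothing is claimed about tails or boundaries of the support. The powers of $t$ in Theorem 2.1 have not been optimized. The kernels of Theorem 2.2 are designed for the rate, and we make no claim about their performance in samples of moderate size.

## 5. Proofs

Until the end of the proof of Theorem 2.1, lengths are measured in units of $h$. Thus we write $f(x)$, $\hat f_j(x)$, $I$, $J$ for $f(hx)$, $\hat f_j(hx)$, $I/h$, $J/h$. Then (2.1) holds with $\rho=r/h$ in place of $r$, and $\theta=t/\rho$. The condition $\eta\le c<1$ implies $\theta\le c$.

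Let $P$ be the measure with density $f$, and let $F$ be a primitive of $f$. Let $P_n$ put mass $(nh)^{-1}$ at each $X_i/h$. For nonnegative, locally integrable $g$, define

$$
\Psi_j(g,\mu)(x)=\int K_j\Big(\int_y^xg\Big)\,d\mu(y).
$$

Then $\hat f_j=\hat f_{j-1}\Psi_j(\hat f_{j-1},P_n)$. The population iterates are $f_0\equiv1$ and $f_j=f_{j-1}\Psi_j(f_{j-1},P)$.

For a compact interval $U\subset I$, put

$$
\|z\|_U=\max_{m\le l}\sup_U|z^{(m)}|,\qquad [z]_U=\|z\|_U+\|z\|_{L_2(U,P)}.
$$

For a signed measure $\nu$, let $|\nu|_U$ be the supremum of $|\nu(V)|$ over intervals $V\subset U$ of length at most 1.

Call $g$ *admissible* on $U$ if it is $C^l$ there, with $1/(2L)\le g\le2L$ and $|(\log g)^{(m)}|\le1$ for $1\le m\le l$. The constant 1 is admissible. So is $f$, because $(\log f)^{(m)}=O(\rho^{-m})$ and $\rho$ is large. Put $A=4L$.

**LEMMA 5.1.** *Let $U'$ be obtained from $U$ by removing a length $AR_j$ at each end, and suppose $|U'|\ge2$. Let $g$ be admissible on $U$, and let $\mu$ have a density between $1/(2L)$ and $2L$ there. On $U'$ define*

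$$
Mz(x)=-\frac{\int K_j'(\int_y^xg)\,(\int_y^xgz)\,d\mu(y)}{\Psi_j(g,\mu)(x)},\qquad
N\nu=\frac{\Psi_j(g,\nu)}{\Psi_j(g,\mu)} .
$$

(a) *The derivatives of $Mz$ and $N\nu$ of orders $0,\dots,l+1$ are bounded by $C\|z\|_U$ and $C|\nu|_U$, respectively. If $\|z\|_U+|\nu|_U\le c$, then*

$$
\|\log\Psi_j(ge^z,\mu+\nu)-\log\Psi_j(g,\mu)+Mz-N\nu\|_{U'}\le C(\|z\|_U+|\nu|_U)^2 .
$$

*All these quantities depend only on the restrictions of their arguments to $U$.*

(b) *Let $\mu=P$, and let $\tilde M,\tilde N$ correspond to another admissible function $\tilde g$ with $\|\log(g/\tilde g)\|_U\le b$. If $\|u\|_{L_2(U,P)}\le1$, then*

$$
[N(uP)]_{U'}\le C,\qquad[(N-\tilde N)(uP)]_{U'}\le Cb,\qquad[(M-\tilde M)z]_{U'}\le Cb[z]_U .
$$

(c) *If $g=f$ and $\mu=P$, then $\Psi_j(f,P)=1$ and $Mz=N(zP)=S_jz$ on $U'$, where*

$$
S_jz(x)=\int K_j\{F(x)-F(y)\}z(y)\,dP(y).
$$

PROOF. (a) For $\|z\|_U\le c$ and $0\le s\le1$, put $k_s(x,y)=K_j(\int_y^xge^{sz})$. On $U$ we have $ge^{sz}\ge1/A$. Hence, for $x\in U'$, $k_s(x,y)$ vanishes when $|x-y|\ge AR_j$, whatever nonnegative values the integrand takes outside $U$. This proves the last assertion of (a).

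Each derivative in $s$ contributes at most a factor $C\|z\|_U(1+|x-y|)$. So (A2) gives

$$
|\partial_x^m\partial_y^a\partial_s^bk_s(x,y)|\le C\|z\|_U^b(1+|x-y|)^{-2}\tag{5.1}
$$

for $m\le l+1$, $a\le1$, $b\le2$ and $m+a+b\le l+2$. Cut $U$ into intervals $V$ of length between $1/2$ and 1. For $q\in C^1(U)$, integration by parts gives

$$
\Big|\int_Uq\,d\nu\Big|\le|\nu|_U\sum_V\Big(\sup_V|q|+\int_V|q'|\Big).\tag{5.2}
$$

A change of variable shows that $\Psi_j(g,\mu)$ is an average of $(d\mu/dy)/g$, so it is at least $1/(4L^2)$. It and its first $l+1$ derivatives are bounded, by (5.1). The bounds on $Mz$ and $N\nu$ now follow from (5.1), (5.2) and linearity.

Expand $k_s$ in $s$, with a second-order remainder in the $\mu$-integral and a first-order remainder in the $\nu$-integral. This gives, in $\|\cdot\|_{U'}$,

$$
\frac{\Psi_j(ge^z,\mu+\nu)}{\Psi_j(g,\mu)}=1-Mz+N\nu+O(\|z\|_U^2+\|z\|_U|\nu|_U).
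$$

Taking logarithms proves (a).

(b) The functions $g_s=g^s\tilde g^{1-s}$, $0\le s\le1$, are admissible. Let $M_s,N_s$ be their operators. The integral kernel of $N_s$ and its first $l$ derivatives in $x$ are bounded by $C(1+|x-y|)^{-4}$. Their $s$-derivatives are bounded by $Cb(1+|x-y|)^{-3}$. The inequalities of Cauchy–Schwarz and Young give the first two claims.

In the same way $\|\partial_sM_sz\|_{U'}\le Cb\|z\|_U$, and

$$
|\partial_sM_sz(x)|\le Cb\int_U(1+|x-y|)^{-3}\Big|\int_y^x|z|\Big|\,dy\le Cb\int_U(1+|x-y|)^{-2}|z(y)|\,dy .
$$

Young's inequality and integration over $s$ give the third claim.

(c) Change variables to $F(y)$, and integrate by parts in the formula for $M$. □

Fix $x_0\in J$. For $0\le j\le t$, let $U_j$ be the closed interval with center $x_0$ and radius $1+A(R_{j+1}+\dots+R_t)$. These radii are at most $(AB+1)t$. Since $th\le\theta\le c$, the interval of twice that radius lies in $I$. Write $\|\cdot\|_j$ and $[\cdot]_j$ for the norms on $U_j$, and note that

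$$
\|z\|_j\le[z]_j\le Ct^{1/2}\|z\|_j .\tag{5.3}
$$

The next lemma follows the bias through the first $p$ steps. It uses Cauchy estimates on slowly shrinking discs, a device familiar from averaging theory [Neishtadt (1984)].

**LEMMA 5.2.** *For $1\le j\le p$, let $\gamma=\min(\beta,2j)$ and $\Delta_j=C_0^j(j/\rho)^\gamma$, with $C_0$ sufficiently large. If $\theta\le c$ and $\Delta_j\le c$, then $\|\log(f_j/f)\|_0\le\Delta_j$.*

PROOF. Take any point of $U_0$ as the origin, and put $a=f(0)$. Let $Q$ be the Taylor polynomial of $f$ at 0 of degree $\lceil\gamma\rceil-1$. By (2.1), $|Q-a|\le a/20$ on the complex disc of radius $s_0=\rho/(40L^2)$. Set

$$
\tau=s_0/(8Lj),\qquad s_i=s_{i-1}-2L(R_i+\tau).
$$

Then $s_j\ge s_0/2$ when $\theta$ is small.

We first run the iteration with $Q$ in place of $f$. Starting from $q_0\equiv1$, we construct functions $q_i$, $i\le j$, analytic on $|\zeta|<s_i$ and real on the real axis, such that

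$$
e_i:=\sup_{|\zeta|<s_i}|q_i-Q|\le3L(Cj/\rho)^{2i}.\tag{5.4}
$$

This holds for $i=0$. For $i\ge1$ and small $\theta$, it implies $|q_i-a|\le a/10$.

Suppose $q_{i-1}$ has been constructed, and let $G$ be its primitive with $G(0)=0$. Put $a'=1$ if $i=1$ and $a'=a$ otherwise. Then

$$
|G(\zeta')-G(\zeta)-a'(\zeta'-\zeta)|\le a'|\zeta'-\zeta|/10 .
$$

So $G$ is injective. By Rouché's theorem, its image contains the closed disc of radius $R_i+\tau$ about $G(\zeta)$ whenever $|\zeta|<s_i$. Define

$$
u=(Q/q_{i-1}-1)\circ G^{-1},\qquad q_i(\zeta)=q_{i-1}(\zeta)\int K_i(y)\{1+u(G(\zeta)-y)\}\,dy .
$$

We have $|u|\le e_{i-1}/(0.9a')$ and $Q=q_{i-1}(1+u\circ G)$. At the points $G(\zeta)-y$ with $|y|\le R_i$, Cauchy's estimate gives $|u''|\le2\tau^{-2}\sup|u|$. Since $K_i$ is even, Taylor's formula yields

$$
e_i\le2\tau^{-2}e_{i-1}\int y^2K_i(y)\,dy .
$$

The second moments are bounded by (A2), so (5.4) follows.

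We now compare $q_i$ with $f_i$. Let $V_i$ be the real interval about 0 of radius $1+A(R_{i+1}+\dots+R_j)$. It lies in the disc of radius $s_0/4$, so Cauchy's estimates show that $q_i$ is admissible on it. A change of variable gives $q_i=q_{i-1}\Psi_i(q_{i-1},Q\,dy)$ on $V_i$.

Let $\nu=(f-Q)\,dy$ on $V_0$. By (2.2) and Taylor's theorem,

$$
|\nu|_{V_0}\le2jL\{(AB+1)j/\rho\}^\gamma\le C^j(j/\rho)^\gamma .
$$

Lemma 5.1(a) gives

$$
\|\log(f_i/q_i)\|_{V_i}\le C\{\|\log(f_{i-1}/q_{i-1})\|_{V_{i-1}}+|\nu|_{V_0}\}
$$

as long as the expression in braces is small. By induction, all these norms are at most $C^j(j/\rho)^\gamma$, with a larger $C$. For $C_0$ large, the assumption $\Delta_j\le c$ supplies the smallness needed at each step.

By (5.4) and Cauchy's estimates, the derivatives of $\log(q_j/Q)$ at 0 of orders $0,\dots,l$ are bounded by $C^j(j/\rho)^{2j}$. Those of $\log(Q/f)$ vanish for orders below $\gamma$, and are $O(\rho^{-\gamma})$ for the remaining orders up to $l$. Adding the three bounds proves the lemma. □

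The factor $C_0^j$ is affordable only while each step gains two powers of $j/\rho$. For later steps, and for the random error, we need a stability bound that is polynomial in $t$. Let $M_j,N_j$ be the operators of Lemma 5.1 for $g=f_{j-1}$, $\mu=P$ and $U=U_{j-1}$. Put $w_j=\log(f_j/f)$ and $b_j=\|w_j\|_j$.

**LEMMA 5.3.** *If $\eta\le c$, then each $f_j$ is admissible on $U_j$, and*

$$
b_t\le C\Gamma\Delta,\qquad\lambda^2t\sum_{j=1}^tjb_j\le C\eta .\tag{5.5}
$$

*Moreover, for $1\le i\le j\le t$, the product $T_{i,j}=(1-M_j)\cdots(1-M_{i+1})$ satisfies*

$$
[T_{i,j}z]_j\le C\lambda t[z]_i .\tag{5.6}
$$

PROOF. Put $\Pi_{i,j}=(1-S_j)\cdots(1-S_{i+1})$. In the coordinate $F(x)$, the operator $S_k$ is convolution with $K_k$. Extend $z$ by zero outside $U_i$, which does not affect $\Pi_{i,j}z$ on $U_j$. Plancherel's theorem then shows that $\Pi_{i,j}$ has norm at most $\lambda$ from $L_2(U_i,P)$ to $L_2(U_j,P)$.

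By Lemma 5.1(b) and (c), $S_k$ is bounded from $L_2(U_{k-1},P)$ to $[\cdot]_k$. Therefore

$$
\Pi_{i,j}z=z-\sum_{k=i+1}^jS_k\Pi_{i,k-1}z,\qquad[\Pi_{i,j}z]_j\le C\lambda t[z]_i .\tag{5.7}
$$

For $j<p$ we have $j\Delta_j\le C_0\rho^{-2}j^3(C_0\theta^2)^{j-1}$, and $\Delta_p=\Delta$. So Lemma 5.2 applies for all $j\le p$, and gives $\sum_{j<p}jb_j\le C\rho^{-2}$ and $b_p\le\Delta$.

For $j>p$, Lemma 5.1(a) and (c) give $w_j=(1-S_j)w_{j-1}+O(b_{j-1}^2)$ in $\|\cdot\|_j$, provided $b_{j-1}$ is small. Solving this recursion and using (5.3) and (5.7), we obtain

$$
[w_j]_j\le C\Gamma\Big(\Delta+\max_{p\le i<j}[w_i]_i^2\Big).
$$

Since $\Gamma^2\Delta\le\eta$ is small, induction yields $[w_j]_j\le2C\Gamma\Delta$ for $p\le j\le t$. Hence

$$
\lambda^2t\sum_{j=1}^tjb_j\le C(\lambda^2\theta^2+\Gamma^3\Delta).
$$

This proves (5.5), and admissibility follows.

Finally,

$$
T_{i,j}=\Pi_{i,j}+\sum_{k=i+1}^j\Pi_{k,j}(S_k-M_k)T_{i,k-1}.
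$$

By Lemma 5.1(b), $S_k-M_k$ has norm at most $Cb_{k-1}$ from $[\cdot]_{k-1}$ to $[\cdot]_k$. Since $\lambda t\sum_kb_k$ is small, (5.6) follows from (5.7) by induction on $j$. □

PROOF OF THEOREM 2.1. *The sampling error.* Put $\varepsilon=(\log n)^2(nh)^{-1/2}$. Let $\mathcal E$ be the event that $|(P_n-P)(V)|\le\varepsilon$ for every interval $V\subset I$ of length at most 1.

Place a grid of mesh $\varepsilon/(4L)$ on $I$. Each such $V$ lies between two grid intervals, of length at most 2, whose $P$-masses differ by at most $\varepsilon/2$. There are at most $Ch^{-1}\varepsilon^{-2}\le Cn$ grid intervals of this length. Bernstein's inequality gives

$$
\Pr(\mathcal E^c)\le Cn\exp(-cnh\varepsilon^2)\le C\exp\{-(\log n)^3\}.
$$

The event $\mathcal E$ does not depend on $x_0$.

*Linearization.* For a signed measure $\nu$, define $z_0=0$ and $z_j=(1-M_j)z_{j-1}+N_j\nu$. Then $z_j=\sum_{i=1}^jT_{i,j}N_i\nu$. By Lemma 5.1(a), (5.3) and (5.6),

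$$
[z_j]_j\le C\Gamma|\nu|_{U_0}.\tag{5.8}
$$

Let $W(y)$ be the value of $(fz_t)^{(l)}(x_0)$ when $\nu$ is the unit mass at $y$. Then $|W|\le C\Gamma$, $W$ vanishes outside $U_0$, and Fubini's theorem gives $(fz_t)^{(l)}(x_0)=\int W\,d\nu$ for general $\nu$. In the original units, $W$ is the function $W_x$ of the theorem.

Now take $\nu=P_n-P$, work on $\mathcal E$, and put $\hat z_j=\log(\hat f_j/f_j)$. As long as $\hat z_{j-1}$ is small, Lemma 5.1(a) gives

$$
\hat z_j=(1-M_j)\hat z_{j-1}+N_j\nu+O\{(\|\hat z_{j-1}\|_{j-1}+\varepsilon)^2\}
$$

in $\|\cdot\|_j$. Consequently

$$
[\hat z_j-z_j]_j\le C\Gamma\max_{i<j}([\hat z_i]_i+\varepsilon)^2 .
$$

Since $\Gamma^2\varepsilon\le\eta$ is small, (5.8) and induction give $[\hat z_j]_j\le C\Gamma\varepsilon$ and $[\hat z_j-z_j]_j\le C\Gamma^3\varepsilon^2$ for all $j\le t$. From $\hat f_t=f\exp(w_t+\hat z_t)$ and (5.5), we get

$$
\|\hat f_t-f-fz_t\|_t\le C(\Gamma\Delta+\Gamma^3\varepsilon^2).
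$$

This is (2.4).

*The variance.* Put $a=f(x_0)$, $v=v_t(a)$ and $m(\omega)=\prod_{j=2}^t\{1-\varphi_j(\omega)\}$. Let $E_0$ and $E$ be the functions with Fourier transforms $1-m(\omega)$ and $1-\{1-\varphi_1(a\omega)\}m(\omega)$. Thus $a^{l+1}\|E^{(l)}\|_2=v$.

By (A2), every factor $1-\varphi_j(\omega)$, and also $1-\varphi_1(a\omega)$, is at most $1/2$ on a fixed neighborhood of 0. Hence $v\ge c$. The two transforms are bounded by $3\lambda$ and differ by at most $C\lambda(1+|\omega|)^{-l-2}$. Splitting the Plancherel integrals at $|\omega|=1$ gives

$$
\|E_0^{(i)}\|_2+\|E^{(i)}\|_2\le C(v+\lambda)\le C\lambda v,\qquad0\le i\le l .\tag{5.9}
$$

We find $\|W\|_{L_2(P)}$ by duality. Take $\nu=uP$, where $u$ is supported in $U_0$ and $\|u\|_{L_2(P)}\le1$.

First replace the operators of steps $2,\dots,t$ by $S_j$. That is, set $z_1^*=z_1$ and $z_j^*=(1-S_j)z_{j-1}^*+S_ju$. Then

$$
z_j^*=u+\Pi_{1,j}(z_1-u)=z_1+\sum_{k=2}^jS_k\Pi_{1,k-1}(u-z_1).
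$$

Since $[z_1]_1\le C$, we have $[z_j^*]_j\le C\lambda j$. Also,

$$
z_t-z_t^*=\sum_{j=2}^tT_{j,t}\{(S_j-M_j)z_{j-1}^*+N_j(uP)-S_ju\}.
$$

Lemmas 5.1(b) and 5.3 therefore give $[z_t-z_t^*]_t\le C\lambda^2t\sum_jjb_j\le C\eta$.

Next replace $g=1$ in the first step by $g=f/a$. This replaces $z_1$ by

$$
\tilde z_1(x)=\int a^{-1}K_1\big(\{F(x)-F(y)\}/a\big)u(y)\,dP(y).
$$

By (2.1), $\|\log(f/a)\|_0\le C\theta^{\beta\wedge1}$. So Lemma 5.1(b) gives $[z_1-\tilde z_1]_1\le C\theta^{\beta\wedge1}$. Put $\tilde z=u+\Pi_{1,t}(\tilde z_1-u)$. On $U_t$,

$$
\tilde z(x)=\int E\{F(x)-F(y)\}u(y)\,dP(y).
$$

In the coordinate $F$, $\Pi_{1,t}$ is the identity minus convolution with $E_0$. Hence (5.9) and the Cauchy–Schwarz inequality give $\|z_t^*-\tilde z\|_t\le C\lambda v\theta^{\beta\wedge1}$.

Differentiate $f\tilde z$ a total of $l$ times. Every term that contains a derivative of $f$ is $O(\lambda v/\rho)$, by (5.9). Collecting the bounds, we have, uniformly in $u$,

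$$
\int Wu\,dP=a^{l+1}\int E^{(l)}\{F(x_0)-F(y)\}u(y)\,dP(y)+O(\eta v).
$$

The function $E$ vanishes beyond distance $aR_1+R_2+\dots+R_t$ from 0, so the kernel on the right is supported in $U_0$. Taking the supremum over $u$ gives $\|W\|_{L_2(P)}=v\{1+O(\eta)\}$.

Finally, $h^{-1}\operatorname{Var}W_x(X_1)=\int W^2dP-h(\int W\,dP)^2$. The last term is at most $hP(U_0)\int W^2dP\le C\theta\int W^2dP$. This proves (2.3). □

PROOF OF COROLLARY 2.1. Since $v_t\ge c$, the right side of (2.4) is $o\{v_t(nh)^{-1/2}\}$. The standardized summands are bounded by $C\Gamma(nh)^{-1/2}\to0$. Apply (2.3) and Lindeberg's theorem. □

PROOF OF THEOREM 2.2. We truncate a band-limited kernel and cancel the truncation error with a wider kernel, which is used less often. The error of that kernel is cancelled in the same way, and so on, in the manner of a Nash–Moser iteration. In this proof a hat denotes the Fourier transform. The integer $D$ will be taken large, and $C$ depends on neither $D$ nor $i$.

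*Preliminaries.* For even real functions and $d\ge1$, put

$$
\|q\|_{(d)}=\sum_{m=0}^{l+3}\int|q^{(m)}(u)|(1+|u|/d)^8\,du .
$$

This is a Banach algebra norm under convolution, and it decreases with $d$. It bounds $\sup|q^{(m)}|$ for $m\le l+2$, and $|\hat q(\omega)|\le C\|q\|_{(d)}(1+|\omega|)^{-l-3}$.

Let $k_0$ be an even Schwartz probability density whose transform is positive on $(-1,1)$ and zero elsewhere. One may take a multiple of the squared inverse transform of an even bump function on $[-1/2,1/2]$. Put

$$
k(u)=\tfrac12k_0(u)+\tfrac32k_0(3u).
$$

Then $0\le\hat k\le1$, $\hat k>0$ on $[-2,2]$, $\hat k<1$ away from 0, and $\hat k=0$ outside $[-3,3]$.

Let $H$ be smooth and even, equal to 0 on $[-1,1]$ and to 1 for $|\omega|\ge2$. Let $\mathcal T$ be the operator with Fourier multiplier $H/(1-\hat k)$. It is the identity plus convolution with a Schwartz function, so it is bounded in $\|\cdot\|_{(d)}$ uniformly in $d$. Also $\mathcal Tk_0=0$.

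Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Set

$$
d_i=D^{i+1},\qquad\varepsilon_i=D^{-8-5i},\qquad\chi_i(u)=\chi(u/d_i).
$$

*Construction.* Starting from $\psi_0=0$, we construct even real functions $\psi_i$ with $\|\psi_i\|_{(d_{i-1})}\le\varepsilon_i$. Given $\psi_i$, put $a_i=k*\psi_i-\psi_i$. With $C_1=1+\|k\|_{(1)}$,

$$
\|a_i\|_{(d_{i-1})}\le C_1\varepsilon_i,\qquad1-\hat k-\hat a_i=(1-\hat k)(1+\hat\psi_i).
$$

Define

$$
\Lambda_i=\chi_i\,(k+a_i+C_1\varepsilon_i-\gamma_ik_0),
$$

where the number $\gamma_i$ is chosen so that $\int\Lambda_i=1$.

Since $k$ and $k_0$ are Schwartz functions, their products with $1-\chi_i$ have $\|\cdot\|_{(1)}$-norm at most $Cd_i^{-16}\le CD^{-8}\varepsilon_i$. It follows that

$$
|\gamma_i|+\int|\Lambda_i-k|\le Cd_i\varepsilon_i\le CD^{-7}.
$$

For large $D$ we have $|\gamma_i|\le1/2$, so $k\ge\gamma_ik_0$. Since also $|a_i|\le C_1\varepsilon_i$, the function $\Lambda_i$ is an even probability density supported in $[-d_i,d_i]$. The same display gives $0\le\hat\Lambda_i\le1$ on $[-2,2]$. Because $\varepsilon_id_i^4\le1$, the $\Lambda_i$ satisfy the derivative bounds in (A2) with a common constant.

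The error to be cancelled is

$$
e_i=\mathcal T(k+a_i-\Lambda_i)=\mathcal T\{(1-\chi_i)(k+a_i-\gamma_ik_0)\}-C_1\varepsilon_i\mathcal T\chi_i .
$$

For $|u|\ge d_i/2$ we have $1+|u|/d_i\le(3/D)(1+|u|/d_{i-1})$. Thus $\|(1-\chi_i)a_i\|_{(d_i)}\le CD^{-8}\varepsilon_i$.

The function $H/\{(1-\hat k)\omega^{10}\}$ and all its derivatives are integrable, so its inverse transform decreases faster than any power. Up to sign, $\mathcal T\chi_i$ is the convolution of that inverse transform with $\chi_i^{(10)}$. Hence $\|\mathcal T\chi_i\|_{(d_i)}\le Cd_i^{-9}$. Together these bounds give $\|e_i\|_{(d_i)}\le CD^{-8}\varepsilon_i$.

Now put

$$
g_i=\sum_{m\ge1}\frac{(-1)^{m-1}}m(\psi_i+e_i)^{*m},\qquad\psi_{i+1}=D^2(\psi_i-g_i).
$$

The series converges in $\|\cdot\|_{(d_i)}$, and $\|g_i\|_{(d_i)}\le C\varepsilon_i$. Moreover,

$$
\|\psi_{i+1}\|_{(d_i)}\le CD^2(D^{-8}\varepsilon_i+\varepsilon_i^2)\le CD^{-6}\varepsilon_i\le\varepsilon_{i+1}
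$$

for large $D$. This completes the induction.

For $|\omega|\ge2$ we have $1+\hat\psi_i+\hat e_i=(1-\hat\Lambda_i)/(1-\hat k)$. Also $D^{-2i}g_i=D^{-2i}\psi_i-D^{-2i-2}\psi_{i+1}$. Therefore

$$
1-\hat\Lambda_i=(1-\hat k)\exp(\hat g_i)\quad(|\omega|\ge2),\qquad\sum_{i\ge0}D^{-2i}\hat g_i=0 .
$$

*The order of the kernels.* Let $i(j)$ be the largest $i$ such that $D^{2i}$ divides $j$. Set $K_j=\Lambda_{i(j)}$ and $R_j=d_{i(j)}$. Then

$$
R_1+\dots+R_t\le t\sum_{i\ge0}D^{-2i}d_i\le2Dt,
$$

so (A2) holds.

In a block of $N$ consecutive integers, the number of $j$ with $i(j)=i$ differs from $N(1-D^{-2})D^{-2i}$ by at most 2. The terms proportional to $N$ cancel, and so

$$
\Big|\sum_{j\in\text{block}}\hat g_{i(j)}(\omega)\Big|\le2\sum_{i\ge0}|\hat g_i(\omega)|\le C(1+|\omega|)^{-l-3}.
$$

The product of $1-\varphi_j$ over any block is therefore uniformly bounded for $|\omega|\ge2$, and it equals $1+O(|\omega|^{-l-3})$ for $|\omega|\ge3$. For $|\omega|\le2$ it lies in $[0,1]$. This bounds $\lambda_t$. Since $|\varphi_1(\omega)|\le C(1+|\omega|)^{-l-2}$, it also bounds $v_t(a)$ for $1/L\le a\le L$. □

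PROOF OF THEOREM 2.3. We first need a bound off the event $\mathcal E$. A primitive of $\hat f_j$ is obtained by composing a primitive of $\hat f_{j-1}$ with a function whose $m$th derivative is at most $Ch^{-m}$ in absolute value, for $1\le m\le l+1$. The chain rule and induction give, for every sample,

$$
|\hat f_j^{(m-1)}|\le(C/h)^{jm},\qquad1\le m\le l+1.\tag{5.10}
$$

Under the conditions of Theorem 2.1 we have $1/h\le n$. If also $t\le\lceil\log n\rceil$, then $\mathcal E^c$ contributes at most $\exp\{C(\log n)^2-(\log n)^3\}$ to the risk. Hence, for large $n$,

$$
\mathbb E\{\hat f_t^{(l)}(x)-f^{(l)}(x)\}^2\le Ch^{-2l}\Big\{\frac{v_t^2(f(x))}{nh}+\Gamma^2\Delta^2\Big\}.\tag{5.11}
$$

In (i), $\Gamma$ and $v_t$ are bounded, $\Delta=O(h^\beta)$ and $\eta\to0$. The claim follows from (5.11).

In (ii) and (iii), use (2.2) to apply Theorem 2.1 with $\beta=2t$ and with $r(2t)^{1-\sigma}$ in place of $r$. For small $\kappa$,

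$$
\theta\le(2t)^\sigma h/r\le4^\sigma\kappa/r,\qquad\Delta=(C_0\theta^2)^t\le e^{-t}\le n^{-1}.\tag{5.12}
$$

Since $\lambda$ is bounded, $\Gamma=O(\log^3n)$ and $\eta=\lambda^2\theta+o(1)\le c$. Now (5.11) and Theorem 2.2 prove (ii).

In (iii), the bracket in the definition of $v_t$ is at most $\min\{1,2Bt\exp(-|\omega/L|^\alpha)\}$. So $v_t^2=O\{(\log t)^{(2l+1)/\alpha}\}$, and (5.11) proves (iii).

For the lower bounds, let $f^*$ be a uniform density of height $a\in(1/L,\min(L,1/|I|))$ on an interval $I'\supset I$. Let $\xi$ be a real Schwartz function with spectrum in $[-1,1]$ and $\xi^{(l)}(0)\ne0$, scaled so that $|\xi^{(m)}|\le1$ for all $m$. For $y\in J$, define

$$
f^y(x)=a+\epsilon\,\xi\{(x-y)/h\},\qquad x\in I.
$$

Extend $f^y$ by a constant on $I'\setminus I$, and by zero elsewhere, so that it has mass 1. For small $\epsilon$ it is a density. Bounding by the chi-squared divergence shows that the Kullback–Leibler divergence of the sample law under $f^y$ from that under $f^*$ is $O(n\epsilon^2h)$.

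For large $n$, $f^y\in\mathcal F(\beta,r)$ if $h\to0$ and $\epsilon\le h^\beta/2$. Likewise $f^y\in\mathcal G(\sigma,r)$ if $h=r(3\sigma/\log n)^\sigma$ and $\epsilon\le n^{-1/3}$, because

$$
(r/h)^m/(m!)^\sigma\le\exp\{\sigma(r/h)^{1/\sigma}\}=n^{1/3}.
$$

Take $\epsilon=(nh)^{-1/2}/2$, with $h=n^{-1/(2\beta+1)}$ in the Hölder case. Every test between two laws with bounded divergence has maximal error probability bounded away from zero [Tsybakov (2009), Theorem 2.2]. The $l$th derivatives of $f^y$ and $f^*$ at $y$ differ by a fixed multiple of $(nh^{2l+1})^{-1/2}$, which gives both lower bounds. □

PROOF OF THEOREM 2.4. Let $h_*$ be the largest element of $\mathcal H$ not exceeding $\kappa(\log n/n)^{1/(2\beta+1)}$ or $\kappa(\log n)^{-\sigma}$, according to the class. The small constant $\kappa$ may depend on the class. Then $\delta(h_*)\asymp\delta_n$. Consider $h\in\mathcal H$ with $h\le h_*$, and put $t=t(h)$, so that $h^t\le1/n$.

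If $h\le n^{-1/2}$, then $t\le4$ and $nh\ge(\log n)^{10}$. Otherwise $nh\ge n^{1/2}$ and $\Gamma=O(\log^3n)$. Thus $\Gamma^3(\log n)^4(nh)^{-1/2}\to0$ uniformly in $h$.

In the Hölder case $t$ is bounded. Apply Theorem 2.1 with smoothness $\min(\beta,2t)$, which gives $\Gamma\Delta=O(h^\beta+n^{-2})$.

In the Gevrey case, (5.12) applies if $t=\lceil\log n\rceil$. If $t$ is smaller, then $\log(1/h)>(\log n)^{1/2}$. In that case $C_0\theta^2\le h$ for large $n$, and again $\Delta\le1/n$.

So in all cases, for small $\kappa$ and large $n$, we have $\eta\le c$ and the right side of (2.4) is at most $\delta(h)$.

It remains to bound the linear term $fz_t$ uniformly on $J$. In units of $h$, we have $z_t=\sum_{j=1}^t(N_j\nu-M_jz_{j-1})$, and by Lemma 5.1(a) its values do not depend on the choice of $x_0$. The same lemma and (5.8) give $|z_t'|\le Ct\Gamma\varepsilon$ on $\mathcal E$.

Take a grid in $J$ of mesh $\{t\Gamma(\log n)^2\}^{-1}$ in these units. Between grid points, $z_t$ changes by at most $C(nh)^{-1/2}$. The grid has at most $Ch^{-7}$ points, since $t\le2\log n\le2/h$.

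By (2.3) and Theorem 2.2, the linear term at each grid point has variance at most $C/(nh)$ and summands bounded by $C\Gamma/(nh)$. Since $\Gamma\delta(h)\to0$, Bernstein's inequality shows that its absolute value exceeds a sufficiently large multiple of $\delta(h)$ with probability at most $2h^8$.

Sum over the grid and over $h$, using $\sum_{h\in\mathcal H}h\le2/\log n$, and add the probabilities of the $O(\log n)$ events $\mathcal E^c$. With probability tending to 1, uniformly over the class,

$$
\sup_J|\tilde f_h-f|\le C_*\delta(h)\quad\text{for all }h\in\mathcal H\text{ with }h\le h_*,
$$

where $C_*$ depends only on $I,J,L$. Since $\delta$ is decreasing, this event implies $\hat h\ge h_*$. The definition of $\hat h$ then gives $\sup_J|\tilde f_{\hat h}-f|\le3C_*\delta(h_*)$.

For the lower bound, use the densities $f^y$ of the preceding proof, with $l=0$. Take $h=(\log n/n)^{1/(2\beta+1)}$ or $h=r(3\sigma/\log n)^\sigma$, and $\epsilon=\kappa'\delta(h)$. Let $y$ range over $N\asymp h^{-1/2}$ points of $J$ spaced $h^{1/2}$ apart.

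For large $n$, these densities and $f^*$ belong to the class and are separated by $\epsilon|\xi(0)|/2$ in the uniform norm on $J$. The divergences of their sample laws from that of $f^*$ are at most $(\log N)/10$ when $\kappa'$ is small. Under these conditions every estimator errs by at least half the separation, with probability bounded away from zero, under one of the hypotheses [Tsybakov (2009), Theorem 2.5]. Since $\epsilon\asymp\delta_n$, the proof is complete. □
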